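# The Existence Threshold of Multi-Layered Assignment Problems with Random Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-layered assignment problem, every agent ranks the items in each of $\ell$ layers. Steindl and Zehavi call an assignment $(k,\alpha)$-optimal if every group of $k$ agents has $\alpha$ layers in which it cannot carry out a beneficial cyclic trade. They studied how to verify this property. We study when it can be achieved.

Consider $n$ agents, $n$ items and assignments that allocate every item. Let the preference lists be complete, independent and uniformly random, with $k\ge2$ and $\ell$ fixed and $n\to\infty$. We prove that, for all but finitely many pairs $(k,\ell)$, with high probability the largest achievable $\alpha$ is exactly $\lfloor \ell/k\rfloor+1$, and a polynomial-time algorithm attains it. For the remaining pairs, $k$ divides $\ell$, and the answer is this value or one less. When $k$ does not divide $\ell$, the result extends to a class of non-uniform preferences that includes Plackett–Luce lists with weight ratios $n^{o(1)}$. In contrast, with high probability no assignment is Pareto optimal in even two layers.

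## 1 Introduction

In an assignment problem, agents rank items, and each agent is to receive one item. The standard requirement is *Pareto optimality*. When all items are allocated, it says that there is no *trading cycle*, that is, no group of agents who all gain by passing their items around a cycle. With one preference list per agent, this requirement can always be met by letting the agents choose in turn [1].

The situation changes when items are judged by several criteria, or when preferences depend on an unknown state of the world. Each agent then has one list per criterion or state, called a *layer*. Chen et al. [4] introduced such a model for stable marriage, and Aziz et al. [2] studied Pareto optimality under uncertain preferences; see also [3]. Steindl and Zehavi [17] considered *$\alpha$-globally optimal* assignments, which are Pareto optimal in $\alpha$ of the $\ell$ layers.

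Global optimality forces all groups of agents to agree on the same $\alpha$ layers. For this reason, Steindl and Zehavi [18] proposed three weaker concepts, in which each group may have its own layers. An assignment is *$(k,\alpha)$-optimal* if each group of exactly $k$ agents has $\alpha$ layers in which it admits no trading cycle. It is *$(k,\alpha)$-upper-bounded optimal* if this holds for all groups of at most $k$ agents. It is *$(k,\alpha)$-subset optimal* if each group of $k$ agents has $\alpha$ layers in which it is not contained in any trading cycle.

The paper [18] defines the existence problem for each concept, but its results concern the verification of a given assignment. This leaves open whether the weakening achieves its purpose: are the new concepts satisfiable where global optimality is not, and up to which value of $\alpha$? The value $\alpha=1$ is always achievable, by ignoring all layers but one. A simple example (Proposition 4) shows that for $n\ge\ell$ nothing more can be guaranteed, even against pairs. We therefore ask the question for typical instances.

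Random instances are a classical way to study such questions. Frieze and Pittel [8] analyzed trading cycles under a single random layer, and Chin and Michelen [5] recently showed that random stable roommates instances are typically unsolvable. The closest work that we know of is by Pittel [14], who proved that the expected number of exchange-stable marriages is asymptotic to $\sqrt{\pi n/2}$. His integral also gives the expected number of $(2,2)$-optimal assignments for two random layers. We are not aware of an earlier existence threshold for the concepts of [18].

**Our Contributions.** Fix $k\ge 2$ and $\ell$, and consider $n$ agents and $n$ items with complete random lists. Throughout, assignments allocate every item. We prove that the threshold for $(k,\alpha)$-optimality, and for its upper-bounded version, lies at
$$k(\alpha-1)=\ell .$$
Below the threshold, with high probability an optimal assignment exists and a deterministic polynomial-time algorithm finds it. Above the threshold, with high probability none exists. Both results hold for the *smooth* preferences defined in Section 2.2, which allow some items to be more popular than others and the layers to be mildly dependent. At the threshold, we prove existence for uniformly random preferences whenever $\ell$ is at least an absolute constant $\ell_0$.

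For example, with nine uniformly random layers, every pair of agents can be protected from swapping in five layers, but not in six. Global optimality and subset optimality are achievable only for $\alpha=1$. Table 1 lists the results.

| Concept | Preferences | Condition | Largest achievable $\alpha$ |
|---|---|---|---|
| upper-bounded | worst case | – | $\lceil \ell/n\rceil$ (P. 4) |
| optimal, upper-bounded | smooth | $k\nmid\ell$ | $\lfloor \ell/k\rfloor+1$ (T. 1, 3) |
| optimal, upper-bounded | smooth | $k\mid\ell$ | $\ell/k$ or $\ell/k+1$ (T. 1, 3) |
| optimal, upper-bounded | uniform | $k\mid\ell$, $\ell\ge\ell_0$ | $\ell/k+1$ (T. 2, 3) |
| subset, global | smooth | – | $1$ (C. 2) |

**Table 1.** Results for $n$ agents, $n$ items and $k\geq2$. All rows but the first hold with high probability for fixed $k$ and $\ell$.

**Existence below the Threshold.** An agent has about one item that is among its best $n^{1-1/\ell}$ in every layer. If all agents receive such items, then about $n^{k(\alpha-1)/\ell}$ groups of size $k$ violate optimality. Below the threshold, this number is much smaller than $n$. We give each agent slightly more candidate items, and delete every candidate that takes part in a violation. Each agent and each item loses only a constant number of candidates. The proof uses a vertex-minus-edge count in the style of Shelah and Spencer [16]. A robust version of Walkup's theorem [19] then yields a perfect matching.

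**Existence at the Threshold.** Here the number of violations is linear in $n$, and constant factors matter. We select candidates using a symmetric polynomial in their scores, which makes the density of violations exponentially small in $\ell$. We remove the remaining violations by a replacement process, in the spirit of Moser and Tardos [13], and show that the replacements die out. Dependencies are handled by sequential testing and Harris's inequality, an idea used by Riordan [15]. General results on conflict-free matchings [6, 7, 9, 12] assume degree conditions at every vertex, and we do not use them. Our candidate graph has bounded average degree, and some vertices have only poor candidates.

**Non-Existence above the Threshold.** Above the threshold, we show that the least number of violating groups over all assignments is $n^{k(\alpha-1)/\ell+o(1)}$. Thus this number jumps from zero to superlinear in $n$.

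## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$. Except in Section 3, the integers $k\ge2$, $\ell\ge1$ and $\alpha\in[\ell]$ are fixed. Asymptotic notation and polynomial running times may depend on them, whereas *absolute* constants may not. An event holds *with high probability* (whp) if its probability tends to $1$ as $n\to\infty$. We set
$$r=\ell-\alpha+1,\qquad \rho=r/\ell,\qquad L=\lceil\ln^2 n\rceil .$$

### 2.1 Multi-Layered Assignments

An instance consists of a set $A$ of $n$ agents, a set $I$ of $n$ items, and a strict ranking of $I$ for each agent in each layer $j\in[\ell]$. Elements of $A\cup I$ are *vertices*, and elements of $A\times I$ are *pairs*. An *assignment* is a bijection $p:A\to I$, which we also view as a perfect matching.

A group $K\subseteq A$ with $|K|\ge2$ *admits a trading cycle* in layer $j$ if it can be ordered cyclically so that, in layer $j$, each agent prefers the item of its successor to its own. The group is *blocking* if it admits trading cycles in at least $r$ layers. The cycles may differ between layers.

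**Definition 1 ([17, 18]).** An assignment is

1. *$(k,\alpha)$-optimal* if no group of size $k$ is blocking;
2. *$(k,\alpha)$-upper-bounded optimal* if no group of size at most $k$ is blocking;
3. *$(k,\alpha)$-subset optimal* if every group $K$ of size $k$ has $\alpha$ layers in which no group containing $K$ admits a trading cycle;
4. *$\alpha$-globally optimal* if there are $\alpha$ layers in which no group admits a trading cycle.

The original definitions allow unallocated items, and have conditions on agents who prefer such an item (*self loops*). These conditions are vacuous for bijections. For concepts 2 and 4, they force an optimal assignment to be a bijection in our setting. For concepts 1 and 3 we impose this restriction, as otherwise the empty assignment would be optimal.

We describe blocking groups by the following objects.

**Definition 2.** A *witness* $\Gamma$ of size $t$, where $2\le t\le k$, consists of a matching $M(\Gamma)$ of $t$ pairs, a set $J$ of $r$ layers, and a cyclic order of $M(\Gamma)$ for each $j\in J$. If $(a',b')$ follows $(a,b)$ in the order for layer $j$, then $(a,b',j)$ is an *envy triple* of $\Gamma$. The witness *holds* if, for each such triple, $a$ prefers $b'$ to $b$ in layer $j$.

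An assignment has a blocking group of size $t$ if and only if it contains $M(\Gamma)$ for some witness $\Gamma$ of size $t$ that holds.

### 2.2 Random Preferences

Each pair $(a,b)$ receives a random vector of *scores* $U(a,b)=(U_1(a,b),\dots,U_\ell(a,b))\in[0,1]^\ell$. In layer $j$, agent $a$ ranks the items by $U_j(a,\cdot)$, and **smaller scores are better**. The vectors of different pairs are independent, and each score has a continuous distribution function.

**Definition 3.** The preferences are *uniform* if all the scores are independent and uniform in $[0,1]$. They are *smooth* if there is $\Lambda=n^{o(1)}$, $\Lambda\ge1$, such that for every pair $(a,b)$ and all $t_1,\dots,t_\ell\in[0,1]$,
$$\Lambda^{-1}\prod_j t_j\ \le\ \Pr\big[U_j(a,b)\le t_j\text{ for all }j\big]\ \le\ \Lambda\prod_j t_j .$$

Uniform preferences are smooth, and they give independent uniformly random lists. Smooth distributions may differ from pair to pair. For example, independent Plackett–Luce lists with arbitrary weights $\lambda_{a,b,j}\in[1,n^{o(1)}]$ are smooth. They arise from independent scores with $\Pr[U_j(a,b)\le t]=1-(1-t)^{\lambda_{a,b,j}}$.

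### 2.3 Probabilistic Tools

We use the following Chernoff bounds. If $X$ is a sum of independent indicators with mean $\mu$, then $\Pr[X\le\mu/2]\le\exp(-\mu/8)$. If $\mu\le\beta m$ with $\beta<1$, then $\Pr[X\ge m]\le(\beta\exp(1-\beta))^m$.

**Proposition 1 (Harris [10]).** For independent real random variables, conditioning on an increasing event does not raise the probability of a decreasing event.

**Proposition 2 (Janson; see [11, Theorem 2.14]).** Choose the elements of a finite set independently, and let $X$ count the members of a fixed family of subsets that are chosen entirely. Let $\mu=\mathbb E X$. Let $D$ be the sum, over ordered pairs of intersecting members (possibly equal), of the probability that both are chosen. Then $\Pr[X\le\mu/2]\le\exp(-\mu^2/(8D))$.

**Proposition 3 (Folklore).** Let $X_1,X_2,\dots\in[0,b]$ be an adapted sequence of bounded length such that always $\sum_i\mathbb E[X_i\mid\text{past}]\le m$. Then $\Pr[\sum_iX_i\ge x]\le\exp((2m-x)/b)$.

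*Proof.* We have $\exp(y)\le1+2y$ on $[0,1]$. Hence $\exp\big(\sum_{i\le t}(X_i-2\mathbb E[X_i\mid\text{past}])/b\big)$ is a supermartingale, and Markov's inequality applies. ∎

## 3 Guarantees for Arbitrary Preferences

We first determine what can be guaranteed with no assumption on the complete preference lists.

**Proposition 4.** Let $2\le k\le n$ and $\ell\ge1$. Every instance has a $(k,\lceil\ell/n\rceil)$-upper-bounded optimal assignment. Some instance has no $(2,\alpha)$-optimal assignment for any $\alpha>\lceil\ell/n\rceil$.

*Proof.* Let the agents choose in turn. Each takes a remaining item that is its best remaining item in at least $\lceil\ell/n\rceil$ layers. Consider the first agent of any group. In these layers it envies no other member, so the group admits no trading cycle there.

For the second statement, let $I=\mathbb Z_n$. Choose $c_1,\dots,c_\ell\in\mathbb Z_n$ so that no value occurs more than $\lceil\ell/n\rceil$ times. In layer $j$, one agent $a$ ranks the items from best to worst as $c_j,c_j-1,\dots,c_j-(n-1)$. All other agents use the reverse order. If $a$ receives item $x$, then $a$ and the holder of $x+1$ admit a trading cycle in every layer $j$ with $c_j\ne x$. ∎

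## 4 Existence below the Threshold

In this section, we prove two lemmas and derive from them an algorithm for the case $k(\alpha-1)<\ell$. The lemmas will also be needed at the threshold. We therefore prove them under the assumption
$$\alpha\ge2\quad\text{and}\quad k(\alpha-1)\le\ell .$$
In particular, $r<\ell$ and $k\le\ell$.

**Irregular Witnesses.** A *configuration* $\Delta$ consists of a set $V(\Delta)$ of vertices and a set $E(\Delta)$ of triples $(a,b,j)\in A\times I\times[\ell]$ with $a,b\in V(\Delta)$. Thus it is a bipartite graph on $V(\Delta)$ in each layer. Its *excess* is
$$\operatorname{ex}(\Delta)=|V(\Delta)|-|E(\Delta)|/\ell .$$
The *bundle* of a pair $(a,b)$ is the configuration with vertices $a,b$ and all $\ell$ triples $(a,b,j)$.

We identify a witness $\Gamma$ of size $t$ with the configuration formed by the bundles of $M(\Gamma)$ and the $tr$ envy triples. Each layer in $J$ is then a cycle through all $2t$ vertices, and every other layer is the matching $M(\Gamma)$. Since $r<\ell$, the configuration determines the witness. We have
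$$\operatorname{ex}(\Gamma)=t(1-\rho)=t(\alpha-1)/\ell\le1 .$$
Call $\Gamma$ *tight* if equality holds, that is, if $t=k$ and $k(\alpha-1)=\ell$.

Put $B=4k\ell(\ell+1)$, $\gamma=1/(2\ell B)$ and $s=n^{-1/\ell+\gamma}$. A configuration is *small* if $U_j(a,b)\le s$ for each of its triples $(a,b,j)$.

**Definition 4.** A small witness $\Gamma$ is *irregular* if at least one of the following holds:

1. $\Gamma$ is not tight.
2. For some envy triple $(a,b,j)$ of $\Gamma$, the bundle of $(a,b)$ is small.
3. Some envy triple of $\Gamma$ is also an envy triple of a different small witness.

A pair is *irregular* if it belongs to $M(\Gamma)$ for some irregular witness $\Gamma$.

**Lemma 1.** For smooth preferences, whp every vertex belongs to at most $4k\ell$ irregular pairs.

*Proof.* We first examine how the excess changes when a witness is added.

**Claim 1.** Let a configuration $\Delta$ and a witness $\Gamma$ have a common vertex. Then $\operatorname{ex}(\Delta\cup\Gamma)\le\operatorname{ex}(\Delta)$. If equality holds and $\Gamma\not\subseteq\Delta$, then $\Gamma$ is tight, and $\Delta\cap\Gamma$ is a single vertex or the bundle of a pair of $M(\Gamma)$.

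*Proof.* We have $\operatorname{ex}(\Delta\cup\Gamma)-\operatorname{ex}(\Delta)=\operatorname{ex}(\Gamma)-\operatorname{ex}(\Delta\cap\Gamma)$. If $V(\Gamma)\subseteq V(\Delta)$, this difference is at most zero, and it is zero only if $\Gamma\subseteq\Delta$.

Otherwise, every layer of $\Delta\cap\Gamma$ is a forest. Then $\operatorname{ex}(\Delta\cap\Gamma)$ is the average number of connected components of a layer, so it is at least $1\ge\operatorname{ex}(\Gamma)$. Equality requires that $\Gamma$ is tight and that every layer of $\Delta\cap\Gamma$ is connected. A layer outside $J$ shows that its vertex set is one vertex or one pair of $M(\Gamma)$. In the latter case, connectivity in all layers gives the whole bundle. ∎

**Claim 2.** Let $\Delta$ be a small configuration containing a vertex $v$. Suppose that $v$ belongs to an irregular pair $e$ whose other vertex is outside $\Delta$. Then $\Delta$ can be extended to a small configuration of smaller excess by adding at most $4k$ vertices and $4k\ell$ triples.

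*Proof.* Let $\Gamma$ be irregular with $e\in M(\Gamma)$. We are done if adding $\Gamma$ lowers the excess, so assume that it does not. The only pair of $M(\Gamma)$ containing $v$ is $e$, and $e$ has a vertex outside $\Delta$. By Claim 1, $\Gamma$ is tight and $\Delta\cap\Gamma$ is the single vertex $v$. So $\Gamma$ satisfies condition 2 or 3 of Definition 4.

Under condition 2, add the small bundle of $(a,b)$ to $\Delta\cup\Gamma$. This adds no vertex. Its triple in a layer outside $J$ lies neither in $\Gamma$ nor in $\Delta$, so the excess drops.

Under condition 3, add the other witness $\Gamma'$ to $\Delta\cup\Gamma$. Their intersection contains an envy triple of $\Gamma'$, so it is neither a vertex nor the bundle of a pair of $M(\Gamma')$. By Claim 1, the excess drops unless $\Gamma'\subseteq\Delta\cup\Gamma$.

Suppose that this inclusion holds. The witness $\Gamma'$ has a spanning cycle and shares at least two vertices with $\Gamma$, whereas $\Gamma$ meets $\Delta$ only in $v$. Hence $\Gamma'\subseteq\Gamma$. Every cycle within one layer of $\Gamma$ is spanning, so the two witnesses have the same size, and thus the same number of triples. This gives $\Gamma'=\Gamma$, a contradiction.

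The size bounds hold because a witness has at most $2k$ vertices and $2k\ell$ triples. ∎

Now suppose that $v$ belongs to more than $4k\ell$ irregular pairs. Start with the single vertex $v$, which has excess $1$. We can apply Claim 2 a total of $\ell+1$ times, since before each application the configuration has at most $4k\ell$ vertices besides $v$. Each application lowers the excess by at least $1/\ell$. We obtain a small configuration $\Delta$ with $O(1)$ vertices, at most $B$ triples and excess at most $-1/\ell$.

There are $O(1)$ isomorphism types of such configurations. The expected number of small copies of each is at most
$$n^{|V(\Delta)|}(\Lambda s)^{|E(\Delta)|}\le n^{\operatorname{ex}(\Delta)+\gamma B+o(1)}\le n^{-1/(2\ell)+o(1)} .$$
Hence whp there is none. ∎

**Perfect Matchings.** Suppose that the pairs have independent, identically distributed, continuous *weights*. Give each pair to one of its two vertices, its *owner*, by an independent fair coin. The *sequence* of a vertex $v$ consists of the pairs that $v$ owns in order of increasing weight, followed by the other pairs containing $v$ in order of increasing weight. Each sequence is a uniformly random ordering of the pairs containing $v$. Sequences of vertices on the same side are independent.

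**Lemma 2.** There is an absolute constant $C_0$ such that, for every fixed integer $C\ge C_0$, whp the following holds. Let $(N_v)_{v\in A\cup I}$ be any integers with $C\le N_v\le L$ and $\sum_v(N_v-C)^2\le n$. Let $G$ be any set of pairs that contains, for each $v$, at least $0.9C$ of the first $N_v$ pairs in the sequence of $v$. Then $G$ contains a perfect matching.

*Proof.* Suppose that $G$ has no perfect matching. By Hall's theorem, there is a set $X$ of $x$ vertices on one side whose neighbors lie in a set $Y$ of size $x-1$. The complements of $Y$ and $X$ in their sides have the same property, so we may assume $x\le(n+1)/2$. Put $u=n/x$, so that $u\ge1.99$ for large $n$.

By the Cauchy–Schwarz inequality, $\sum_{v\in X}(N_v-C)\le x\sqrt u$. The number of choices for $X$, $Y$ and $(N_v)_{v\in X}$ is therefore at most
$$2(3u)^{2x}(3+3\sqrt u)^x\le u^{cx}$$
for an absolute constant $c$.

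Fix one choice. Expose the first $N_v$ pairs of each $v\in X$, one at a time. There are at most $(C+\sqrt u)x$ of them, and each ends in $Y$ with conditional probability at most $x/(n-L)\le1.01/u$. At least $m=0.9Cx$ of them must end in $Y$. For $C\ge100$, their number is dominated by a binomial variable with mean at most
$$1.01(C+\sqrt u)x/u\le\beta m,\qquad\text{where }\beta=u^{-1/2}\le0.71 .$$
In this range, $\beta\exp(1-\beta)\le u^{-c'}$ for an absolute constant $c'>0$. By the Chernoff bound, the fixed choice succeeds with probability at most $u^{-0.9c'Cx}$. Once $0.9c'C\ge c+1$, the total probability is at most $\sum_{1\le x\le(n+1)/2}(x/n)^x=o(1)$. ∎

From now on, $C=C_1\ell^2$, where $C_1$ is a sufficiently large absolute integer. In particular, $C\ge C_0$ and $4k\ell\le C/10$.

**Theorem 1.** Let $k(\alpha-1)<\ell$. For smooth preferences, a deterministic polynomial-time algorithm finds a $(k,\alpha)$-upper-bounded optimal assignment whp. It uses only the preference lists.

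*Proof.* If $\alpha=1$, we use Proposition 4. Otherwise, we use Algorithm 1.

> **Algorithm 1.**
> 1. Let $d=\lceil n^{1-1/\ell+2\gamma/3}\rceil$. Call $(a,b)$ a *candidate* if $b$ is among the best $d$ items of $a$ in every layer.
> 2. Find all witnesses $\Gamma$ that hold and for which $M(\Gamma)$ consists of candidates. Delete all pairs of all these matchings.
> 3. Return a perfect matching of the remaining candidates, if there is one.

The running time is $n^{O(k)}$, and any assignment returned has no blocking group of size at most $k$. It remains to show that Step 3 succeeds whp.

Let $s'=n^{-1/\ell+\gamma/3}$. By smoothness and the Chernoff bounds, whp every list has at least $d$ items with score at most $s$, and at most $d$ items with score at most $s'$. Then every candidate has a small bundle, and every pair with all scores at most $s'$ is a candidate.

The pairs have all scores at most $s'$ independently, each with probability at least $(s')^\ell/\Lambda\ge L/n$. We may thus couple the scores with independent weights, uniform in $[0,n]$, so that every pair of weight at most $L$ has this property. Whp every vertex owns at least $C$ pairs of weight at most $L$. Then the first $C$ pairs in its sequence are candidates.

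A witness found in Step 2 is small: its bundles are small, and since it holds, so are the scores of its envy triples. It is not tight, because $k(\alpha-1)<\ell$. Thus every deleted pair is irregular. By Lemma 1, whp each vertex loses at most $4k\ell\le C/10$ pairs. Lemma 2 with $N_v=C$ gives a perfect matching. ∎

## 5 Existence at the Threshold

In this section, the preferences are uniform and $k(\alpha-1)=\ell$, so that $r=(k-1)\ell/k$. Witnesses of size $k$ are now tight, and Lemma 1 no longer covers all of them. We first need a better way to select candidates. Define
$$f(x)=\sum_{J\subseteq[\ell],\ |J|=r}\ \prod_{j\in J}x_j^k\quad\text{for }x\in[0,\infty)^\ell,\qquad\text{and}\qquad \eta=\frac{4k\ell}{1.35^{\ell}} .$$
We will see that $f$ bounds the tendency of a pair with scores $x$ to take part in a witness that holds. The next lemma says that $f$ is at most $1$ on a set of large volume.

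**Lemma 3.** For a sufficiently large integer $T=T(k,\ell)$, the set $S=\{x\in[0,T]^\ell: f(x)\le1\}$ satisfies
$$\operatorname{vol}(S)\ge ((k-1)!)^{\ell/k}/\eta .$$

*Proof.* Let $V$ be the volume of $\{x\in[0,\infty)^\ell:f(x)\le1\}$. It suffices to prove $V\ge1.35^\ell((k-1)!)^{\ell/k}/(3k\ell)$, and we may assume that $V$ is finite. The function $g=f^{1/(k-1)}$ is homogeneous of degree $\ell$, so $\operatorname{vol}\{g\le t\}=Vt$.

Let $c_k=\int_0^\infty(1+y^k)^{-1/(k-1)}\,dy$. Since $1+y^k\le(1+y)^k$, we have $c_k\ge k-1$. Moreover,
$$c_k\ge1.5\,((k-1)!)^{1/k}.$$
For $k=2$ this holds because $c_2=\pi/2$, and for $k=3$ because $2\ge1.5\cdot2^{1/3}$. For $k\ge4$, the AM–GM inequality gives $((k-1)!)^{1/k}\le k/2$, and $k-1\ge3k/4$.

The part of the integral beyond $y=10^{k-1}$ is at most $(k-1)/10\le c_k/10$. Put $P(x)=\prod_j(1+x_j^k)^{1/(k-1)}$. Expanding $\prod_j(1+x_j^k)$ shows that $P\ge\max\{1,g\}$. On the box $[0,10^{k-1}]^\ell$ we have $P\le g_0:=(2\cdot10^k)^\ell$. Therefore
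$$(0.9c_k)^\ell\le\int_{[0,10^{k-1}]^\ell}\frac{dx}{P(x)}\le\int_{g\le g_0}\frac{dx}{\max\{1,g(x)\}}=V(1+\ln g_0)\le3k\ell V .$$
As $0.9\cdot1.5=1.35$, the lemma follows. ∎

**Theorem 2.** There is an absolute constant $\ell_0$ with the following property. Let $k(\alpha-1)=\ell\ge\ell_0$. For uniform preferences, a randomized polynomial-time algorithm finds a $(k,\alpha)$-upper-bounded optimal assignment whp.

*Proof.* Since $C=C_1\ell^2$ and $\eta\le4\ell^2/1.35^\ell$, we can choose an absolute $\ell_0$ such that, for $\ell\ge\ell_0$,
$$20C^2\eta\le\frac1{600C^3}.\tag{1}$$

The algorithm may assume that it knows the scores. Indeed, it can draw $n$ uniform numbers for each list and attach them to the list in increasing order, which gives the correct joint distribution. Computing with $O(\log n)$ bits of precision whp changes none of the comparisons below.

**Weights.** Let $S$ be as in Lemma 3. The *weight* $w(e)$ of a pair $e$ is the least $t\ge0$ such that
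$$U(e)\in\Big(\frac{t}{n\operatorname{vol}(S)}\Big)^{1/\ell}S .$$
The weights are independent, identically distributed and continuous. They are also non-decreasing functions of the scores. Call $e$ *light* if $w(e)\le8L$. For large $n$ and $t\le8L$, the scaled set above lies in $[0,s]^\ell$. Hence light pairs have small bundles, and $\Pr[w(e)\le t]=t/n$ for $t\le8L$.

For a witness $\Gamma$ with layer set $J$, let
$$\pi(\Gamma)=\prod_{e\in M(\Gamma)}\prod_{j\in J}U_j(e).$$
By homogeneity, $f(U(e))\le\big(w(e)/(n\operatorname{vol}(S))\big)^{k-1}$. A matching $M$ of size $k$ has $(k-1)!$ cyclic orders. So Hölder's inequality, applied to the sum over $J$, and Lemma 3 give
$$\sum_{\Gamma:\,M(\Gamma)=M}\pi(\Gamma)\ \le\ ((k-1)!)^r\prod_{e\in M}f(U(e))^{1/k}\ \le\ \Big(\frac\eta n\Big)^{k-1}\prod_{e\in M}\max\{1,w(e)\}.\tag{2}$$

**Offsets.** Choose owners and form the sequences as in Lemma 2. Let $Z_v$ be the least $z\in\{0,\dots,L\}$ such that, for every $i\in[L]$, vertex $v$ owns at least $i$ pairs of weight at most $4(i+z)$. If there is no such $z$, let $Z_v=L+1$.

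The number of pairs of weight at most $4(i+z)$ owned by $v$ is binomial with mean $2(i+z)$. Thus, for $0\le z\le L$,
$$\Pr[Z_v>z]\le\sum_{i\ge1}\exp(-(i+z)/4)\le4\exp(-z/4).$$
The variables $Z_v$ on each side are independent, and their fourth moments are bounded by an absolute constant. By Chebyshev's inequality, whp $\sum_vZ_v^2\le c_0n$ for an absolute constant $c_0$. Since $C_1$ is large, whp
$$Z_v\le L\ \text{ for all }v,\qquad\text{and}\qquad\Psi_0:=\sum_v(C+Z_v)^2\le4C^2n+2c_0n\le(5C^2-1)n.\tag{3}$$

Let $\mathcal F$ consist of the owners, the set of light pairs and the scores of the light pairs. This information determines all $Z_v$. The algorithm gives up if (3) fails. In Claims 3–5 we condition on a value of $\mathcal F$ that satisfies (3). The first $L$ pairs in the sequence of each vertex are then light and owned by that vertex.

**The Replacement Process.** Each vertex $v$ has a counter $N_v$, initially $C$. The first $N_v$ pairs in its sequence are *admitted*. An admitted pair is *waiting*, *active* or *discarded*, and it is waiting when first admitted. Put
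$$h_v=N_v+Z_v,\qquad\Psi=\sum_vh_v^2 .$$
Every admitted pair $e$ owned by $v$ satisfies $\max\{1,w(e)\}\le4h_v$. Fix an order on all pairs and an order on all witnesses.

> **Algorithm 2.**
> 1. While some pair is waiting, make the first such pair $e$ active, and go through the witnesses $\Gamma$ of size $k$ with $e\in M(\Gamma)$:
>    - Skip $\Gamma$ if some pair of $M(\Gamma)$ is not active. Also skip it if one of its envy triples lies on a light pair, or is an envy triple of a witness found earlier.
>    - Otherwise, *test* whether $\Gamma$ holds. The *target* of the test is the first pair of $M(\Gamma)\setminus\{e\}$. Let $v$ be the owner of the target.
>    - If the tested witness holds, declare it *found*, discard the target and increase $N_v$ by one. Abort if now $N_v=L$ or $\Psi\ge\Psi_0+n/2$.
> 2. Find all witnesses $\Gamma$, of any size from $2$ to $k$, that hold and for which $M(\Gamma)$ consists of active pairs. Delete all pairs of all these matchings.
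> 3. Return a perfect matching of the remaining active pairs, if there is one.

At most $2nL$ pairs are ever activated, so the running time is polynomial. By Step 2, any assignment returned is $(k,\alpha)$-upper-bounded optimal.

During Step 1, each vertex owns exactly $C$ admitted pairs that are not discarded. Also $h_v\le2L$, and one increase of $N_v$ raises $\Psi$ by $2h_v+1\le3h_v\le6L$. By (3), for large $n$ we therefore always have
$$\Psi\le5C^2n.\tag{4}$$

**Claim 3.** Given $\mathcal F$ and the outcomes of all earlier tests, a tested witness $\Gamma$ holds with probability at most $\pi(\Gamma)$.

*Proof.* Given $\mathcal F$, the scores of the non-light pairs are independent uniform variables conditioned on the event that none of these pairs is light. This event is increasing in the scores.

The sequence of tests is determined by $\mathcal F$ and by the outcomes. A tested witness holds exactly when the scores of its envy triples, which lie on non-light pairs, fall below thresholds determined by $\mathcal F$. So the failure of a test is also an increasing event.

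Condition further on the scores of all envy triples of the witnesses found so far. This accounts for every successful test. The remaining scores are independent uniform variables conditioned on an increasing event. Since $\Gamma$ was not skipped, the event that it holds depends only on the remaining scores. It is decreasing, and it has probability $\pi(\Gamma)$ under the product measure. Proposition 1 completes the proof. ∎

The next claim is the reason for never discarding the pair that is being activated.

**Claim 4.** For every vertex $v$, the sum of $\pi(\Gamma)$ over all tests whose target is owned by $v$ is at most $h_v/(150C^2)$. Here $h_v$ is taken when Step 1 ends or aborts.

*Proof.* Group these tests by the set $Q$ of the $k-1$ pairs of $M(\Gamma)$ other than the target. The pair being activated belongs to $Q$. Hence all tests with a given $Q$ occur in a single iteration of the loop, namely the one that activates the last member of $Q$. At most $C$ pairs owned by $v$ are active during that iteration, so at most $C$ targets occur with $Q$.

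By (4), the sum of $\max\{1,w(e)\}$ over all admitted pairs is at most $\sum_uN_u\cdot4h_u\le4\Psi\le20C^2n$. By (2) and (1), the sum in the claim is at most
$$C\cdot4h_v\cdot\Big(\frac\eta n\Big)^{k-1}(20C^2n)^{k-1}\le\frac{4Ch_v}{600C^3}=\frac{h_v}{150C^2}.\qquad∎$$

**Claim 5.** The algorithm aborts with probability $o(1)$.

*Proof.* Fix $v$, and consider the increments of $N_v$, one for each test. By Claims 3 and 4, their conditional expectations sum to at most $2L/(150C^2)\le L/10$. By Proposition 3, $N_v$ reaches $L$ with probability at most $\exp(L/5-L+C)=o(1/n)$.

Next, consider the increments of $\Psi$. Each is at most $6L$. Since the $h_v$ never decrease, Claims 3 and 4 and (4) show that their conditional expectations sum to at most
$$\sum_v3h_v\cdot\frac{h_v}{150C^2}=\frac{\Psi}{50C^2}\le\frac n{10}.$$
By Proposition 3, $\Psi$ reaches $\Psi_0+n/2$ with probability at most $\exp(-n/(20L))$. A union bound proves the claim. ∎

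We now remove the conditioning on $\mathcal F$. Whp, (3) holds, the algorithm does not abort, and the conclusions of Lemmas 1 and 2 hold. Assume all of this. After Step 1, each vertex $v$ has $C$ active pairs among the first $N_v$ in its sequence, and
$$\sum_v(N_v-C)^2\le\Psi-\Psi_0<n .$$

Let $\Gamma$ be a witness whose pairs are deleted in Step 2. It holds and its pairs are light, so it is small. We show that it is irregular. If its size is less than $k$, then it is not tight.

Otherwise, $\Gamma$ was considered when the last of its pairs was activated, and all its pairs were active at that time. It was never tested, since a test would have discarded one of them. So one of its envy triples lies on a light pair, or is an envy triple of a found witness. The first case gives condition 2 of Definition 4. The second gives condition 3, because found witnesses are small and $\Gamma$ is not one of them.

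By Lemma 1, Step 2 deletes at most $4k\ell\le C/10$ pairs at each vertex. By Lemma 2, Step 3 finds a perfect matching. ∎

## 6 Non-Existence above the Threshold

In this section, we show that the assignments constructed above cannot be improved beyond the threshold. We then draw the consequences for all four concepts of optimality.

**Theorem 3.** Let $\theta=k(\alpha-1)/\ell>1$, and fix $\delta>0$. For smooth preferences, whp the following hold.

1. Every assignment has at least $n^{\theta-\delta}$ blocking groups of size $k$, each of which admits the *same* trading cycle in $r$ layers.
2. Some assignment has at most $n^{\theta+\delta}$ blocking groups of size $k$.

In particular, whp there is no $(k,\alpha)$-optimal assignment.

*Proof.* Note that $\theta=k(1-\rho)$. Fix $\varepsilon>0$ such that $\theta-2k\varepsilon>1$ and $2k\ell\varepsilon<\delta$.

**The Lower Bound.** Put $\tau=n^{-1-\varepsilon}$, and call a pair *exceptional* if the product of its $\ell$ scores is at most $\tau$. The set of exceptional score vectors is covered by $O(\ln^\ell n)$ boxes of the form $\prod_j[0,t_j]$, each of volume at most $2^\ell\tau$. To see this, use $\ell$ boxes for the vectors with a coordinate at most $\tau$, and round the coordinates of all other vectors up to powers of two. By smoothness, the expected number of exceptional pairs is at most $n^{1-\varepsilon+o(1)}$. So whp there are at most $n/2$ of them.

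Fix an assignment $p$. Condition only on the scores of its $n$ pairs, and suppose that at most $n/2$ of these pairs are exceptional. For every other pair of $p$, the $r$ largest scores have product at least $\tau^\rho$. By the pigeonhole principle, there are a set $J$ of $r$ layers and a set $A'$ of at least $n/2^{\ell+1}$ agents such that
$$\prod_{j\in J}U_j(a,p(a))\ge\tau^\rho\qquad\text{for all }a\in A'.$$

For distinct $a,a'\in A'$, draw an arc from $a$ to $a'$ if $a$ prefers $p(a')$ to $p(a)$ in every layer of $J$. The arcs depend on the score vectors of distinct pairs outside $p$, so they are independent. For large $n$, each is present with probability at least $\tau^\rho/\Lambda\ge q:=n^{-\rho-2\varepsilon}$. By discarding arcs at random, we may assume that each probability is exactly $q$.

Let $X$ be the number of directed cycles of length $k$. Its mean is $\mu=\Theta((nq)^k)=\Theta(n^{\theta-2k\varepsilon})$. Two distinct cycles with $i\ge1$ common arcs have at least $i+1$ common vertices. As $nq\ge n^{1/k}$, the quantity $D$ of Proposition 2 satisfies
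$$D\le\mu+O\Big(\sum_{i=1}^{k-1}n^{2k-i-1}q^{2k-i}\Big)=O\Big(\mu+\frac{\mu^2}{n^2q}\Big).$$
Consequently,
$$\Pr[X\le\mu/2]\le\exp\Big(-\Omega\big(\min\{n^{\theta-2k\varepsilon},\,n^{1+1/k}\}\big)\Big)=o(1/n!).$$
Each cycle counted by $X$ is a trading cycle in every layer of $J$, and a group carries at most $(k-1)!$ such cycles. A union bound over the $n!$ assignments, together with the bound on exceptional pairs, proves the first statement.

**The Upper Bound.** Put $\sigma=n^{-1/\ell+\varepsilon}$, decreasing $\varepsilon$ if necessary so that $\varepsilon<1/\ell$. The pairs have all scores at most $\sigma$ independently, each with probability at least $L/n$. By Lemma 2 and the coupling in the proof of Theorem 1, whp these pairs contain an assignment.

Each of its blocking groups of size $k$ gives a witness in which the $k\ell$ scores of the matched pairs and the $kr$ scores of the envy triples are all at most $\sigma$. The expected number of such witnesses is
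$$O\big(n^{2k}(\Lambda\sigma)^{k(\ell+r)}\big)\le n^{\theta+2k\ell\varepsilon+o(1)}.$$
Markov's inequality proves the second statement. ∎

Upper-bounded optimality implies optimality, and both become stronger as $\alpha$ grows. Theorems 1, 2 and 3 therefore give our main result.

**Corollary 1.** Fix $k\ge2$ and $\ell\ge1$. Let $\alpha^*$ be the largest $\alpha\in[\ell]$ for which a $(k,\alpha)$-optimal assignment exists. For smooth preferences, whp
$$\lceil\ell/k\rceil\le\alpha^*\le\lfloor\ell/k\rfloor+1 .$$
For uniform preferences, whp $\alpha^*=\lfloor\ell/k\rfloor+1$, except possibly for the finitely many pairs $(k,\ell)$ with $k\mid\ell$ and $\ell<\ell_0$. The same statements hold for upper-bounded optimality. In each case, whp the stated lower bound on $\alpha^*$ is attained in polynomial time.

By the first part of Theorem 3, Corollary 1 remains true if a group counts as blocking only when it has one cycle common to $r$ layers. This is the ordered variant of optimality suggested in [18]. The other two concepts behave differently.

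**Corollary 2.** Fix $k,\ell\ge2$. For smooth preferences, whp there is no $2$-globally optimal assignment and no $(k,2)$-subset optimal assignment.

*Proof.* Apply Theorem 3 with $\alpha=2$ and group size $\max\{k,\ell+1\}$. Whp every assignment has a group of this size that admits trading cycles in $\ell-1$ layers. The assignment is then Pareto optimal in at most one layer, and any $k$ members of the group violate $(k,2)$-subset optimality. ∎

## 7 Conclusion and Future Research

We determined how much is gained, on random instances, by letting each group of agents have its own layers. Global optimality and subset optimality can typically be achieved in only one layer. Optimality and upper-bounded optimality can be achieved in about a $1/k$ fraction of the layers, and in polynomial time. For uniform preferences, the exact value is $\lfloor\ell/k\rfloor+1$ for all but finitely many pairs $(k,\ell)$. Our results leave the following questions.

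1. Which of the two possible values occurs when $k\mid\ell$ and $\ell<\ell_0$? We did not optimize $\ell_0$. The smallest case, $k=\ell=2$, is delicate, since the expected number of $(2,2)$-optimal assignments is only of order $\sqrt n$ [14].
2. How does the threshold change when $k$ or $\ell$ grows with $n$?

**Additional Directions for Future Research.** Smoothness excludes strong correlation between agents or between layers, and Proposition 4 shows that some assumption on the preferences is necessary. It would be interesting to know whether Theorem 1 holds for Plackett–Luce lists with arbitrary item weights that are common to all agents. Another direction is to allow more items than agents, in which case self loops impose further constraints.
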